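# Near-Linear Parametric Complexity Bounds for Approximating Elliptic PDEs with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear elliptic Dirichlet problem in dimension $d$ whose data are neural networks of size $N$. Marwah, Lipton and Risteski approximate its solution with $d^{O(\log(1/\epsilon))}N$ parameters, provided the source is close to a span of low eigenfunctions. We prove that $\tilde O(\epsilon^{-4})N$ parameters suffice for every square-integrable source, provided a network also describes the domain. Apart from an explicit scale-invariant regularity parameter, the overhead depends on $d$ through a single logarithm. We also obtain a fully polynomial bound in $H^1_0$. Without the domain network, exponential size can be necessary. If the spectral hypothesis is kept instead, the overhead is still polylogarithmic in $d$ at fixed accuracy and regularity. The main construction simulates a persistent random walk that preserves Lebesgue measure exactly.

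## 1 Introduction

Mesh-based solvers for partial differential equations (PDEs) need exponentially many unknowns as the dimension grows. Neural networks are a popular substitute, so one would like to know how large a network must be to represent a solution.

For elliptic equations with variable coefficients, Marwah, Lipton and Risteski [1] unroll gradient descent into a network. Each step multiplies the size by about $d^2$, so the exponent of $d$ grows with the accuracy. Their argument also needs the source to be close, with all its derivatives, to the span of the first $k$ eigenfunctions. They ask whether the exponent can be improved and the spectral hypothesis relaxed. We study the following form of these problems.

**Question.** *For an arbitrary source, can the solution be represented with an overhead that is polynomial in the inverse accuracy and essentially independent of the dimension?*

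The answer is yes when the domain is counted among the data. We also show that it has to be counted.

## 2 Overview of Results

**Definition 1 (Dirichlet problem).** Let $\Omega\subset\mathbb R^d$ be bounded and open. We write $u^\star\in H^1_0(\Omega)$ for the weak solution of
$$Lu:=-\operatorname{div}(A\nabla u)+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
The Dirichlet eigenvalues of $L$ are $\lambda_1\le\lambda_2\le\cdots$, and $\Phi_k$ is the span of the first $k$ eigenfunctions.

**Theorem (Informal).** *If $A,c,f$ and $\Omega$ are described by networks of total size $N$, then a network of size $\tilde O(\epsilon^{-4})N$ approximates $u^\star$ in $L^2(\Omega)$ within $\epsilon\|f\|/\lambda_1$.*

The network averages a fixed collection of random walks. The matrix $A$ determines how much of its velocity a walker retains at each step. The walk preserves Lebesgue measure, so its variance is controlled by $\|f\|_{L^2}$ alone. Its mean solves a symmetric variational problem, which we compare with the PDE using dimension-free constants.

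**Organization of the paper.** Section 4 fixes notation and Section 5 states the results. Section 6 proves the main bound, and Section 7 extends it to families of equations. The appendices contain the analytic estimates and the remaining proofs.

## 3 Prior Work

The bound of [1] has order $d^{2T}N$, where $T$ is of order $(\lambda_k/\lambda_1)\log(1/\epsilon)$. Related iterations give two-layer networks of size $d^{O(\log(1/\epsilon))}$ for Barron data, on $\mathbb R^d$ [2] and on the cube [3, 4]. Dimension-independent widths are known for a class of equations on $\mathbb R^d$ with spectral Barron data [5].

A second line of work turns Monte Carlo estimators into networks, following [6]. For Dirichlet problems it uses walk-on-spheres and assumes a network for the distance to the boundary. Grohs and Herrmann [7] treat the Poisson equation on convex sets. For the same equation with Lipschitz data, Beznea et al. [8] obtain overhead $\tilde O(d^{10}\epsilon^{-24})$ under an exterior ball condition and $\tilde O(d^5\epsilon^{-2})$ on convex sets. Kleinberg and Kruse [9] add constant drift and killing.

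These walk-on-spheres results require constant coefficients. We allow variable matrix coefficients and $L^2$ sources, and we remove the power of $d$. On the other hand, [8, 9] control the uniform error, and the convex case of [8] has a better power of $\epsilon$.

Several of our tools are borrowed. The velocity update is the partial refreshment of Horowitz [10]. Kinetic approximations of inhomogeneous diffusions appear in [11, 12], and the Cayley transform of a conductivity appears in [13]. Two-sided energy bounds go back to Prager and Synge [14]. Boundary estimates like Lemma 4 were studied by Davies [15]. Theorem 2 combines the iteration of [1] with Chebyshev step sizes and Hutchinson's trace estimator, which is used to train PDE solvers in [16].

## 4 Notation and Definitions

We write $\|\cdot\|_E$ for the $L^2(E)$ norm and $\|\cdot\|$ for the full $L^2$ norm or the induced operator norm. The functions $f$, $u^\star$ and other functions defined only on $\Omega$ are extended by zero. Vectors and tensors carry the Euclidean norm $|\cdot|$, and $|\cdot|_{\rm op}$ is the matrix operator norm. Put
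$$\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega),\quad \Omega_t=\{\delta>t\},\quad S_t=\Omega\setminus\Omega_t,\quad \zeta_t=\operatorname{clip}(2\delta/t-1),$$
where $\operatorname{clip}(y)=\min(1,\max(0,y))$. The letter $C$ denotes sufficiently large constants that depend only on the ellipticity ratio $M/m$ below.

**Definition 2 (Network).** A network is a directed acyclic graph whose non-input nodes apply a continuous activation to an affine combination of their predecessors. Its size is the number of nodes and edges. A matrix-valued network has an output node for each entry that is not identically zero. Our constructions use the activations of the data networks, the identity, the square and the ReLU. As in [1], weights are unrestricted.

Products, minima, maxima and clip therefore have size $O(1)$. Multiplying a vector by the output of a matrix-valued network of size $N$ costs $O(N)$.

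We use two elementary facts. By Plancherel's theorem, vector fields $F\in H^1(\mathbb R^d)$ satisfy
$$\|\operatorname{div}F\|\le\|\nabla F\|.\tag{1}$$
The mean $\bar X$ of $n$ independent copies of a Hilbert-space-valued random variable $X$ satisfies
$$\mathbb E\|\bar X-\mathbb EX\|^2\le \mathbb E\|X\|^2/n.\tag{2}$$

## 5 Main Result

**Assumptions.**

**(i) Smoothness.** Every boundary point of $\Omega$ is touched by an exterior ball of radius $r_0$, with $r_0=\infty$ for convex sets. We have $f\in L^2(\Omega)$ and $0\le c\in L^\infty(\Omega)$. The matrix $A$ is symmetric and locally Lipschitz, and almost everywhere
$$|\operatorname{div}A|\le K,\qquad \textstyle\sum_i|(\partial_iA)z|^2\le K^2|z|^2\quad(z\in\mathbb R^d).$$

**(ii) Ellipticity.** We have $mI\preceq A\preceq MI$ with $m>0$. Fix $0<\lambda\le\lambda_1$ and
$$\Lambda\ \ge\ 1+\frac{K}{\sqrt{m\lambda}}+\frac d{r_0}\sqrt{\frac m\lambda}+\sqrt{\frac{\|c\|_\infty}{\lambda}}.$$

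**(iii) Approximability of the data.** There are networks $\tilde A$ (symmetric), $\tilde c$ and $f_{\rm nn}$ such that $|A-\tilde A|_{\rm op}\le\eta m$ and $|c-\tilde c|\le\eta\lambda$ on $\Omega$, and $\|f-f_{\rm nn}\|_\Omega\le\eta\|f\|$.

**(iv) Approximability of the domain.** There are $\beta\ge1$ and a network $\rho$ such that $\rho\le\delta+\eta'$ on $\mathbb R^d$ and $\rho\ge\delta/\beta-\eta'$ on $\Omega$, where $\eta'=\eta\sqrt{m/\lambda}/(\beta\Lambda)$.

Let $N$ be the total size of these networks. The networks in (iii) may behave arbitrarily outside $\Omega$. Assumption (iv) is of the kind used in [7–9]. It holds with $\eta'=0$ and $\beta\le2$ for balls and boxes, with size $O(d)$, and for convex polytopes with $J$ facets, with size $O(Jd)$.

**Theorem 1 (Main Theorem).** *Assume (i)–(iv) and let $0<\epsilon<1/2$.*

*(a) If $\eta\le\epsilon/C$, there is a network $\hat u$ with $\|u^\star-\hat u\|_\Omega\le\epsilon\|f\|/\lambda$ and size at most*
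$$C(\beta\Lambda)^2\,\epsilon^{-4}\,\log^3(1/\epsilon)\,\log(d\beta\Lambda/\epsilon)\;N .$$

*(b) There is an absolute constant $p$ with the following property. Put $P=C(d\beta\Lambda/\epsilon)^p$. If $\eta\le1/P$, there is a network $\hat u$ of size at most $PN\log(2+\operatorname{diam}(\Omega)\sqrt{\lambda/m})$ such that*
$$\hat u|_\Omega\in H^1_0(\Omega),\qquad \|\nabla(u^\star-\hat u)\|_\Omega\le\epsilon\|f\|/\sqrt{m\lambda}.$$

**Remark 1.** The scale $\|f\|/\lambda_1$ is the bound on the initial error $R$ in [1] when the iteration starts from zero. The error bound in [1] has an additional term that persists for exact data and amplifies data errors exponentially in $T$. Part (a) has no such term, tolerates data errors proportional to $\epsilon$, and needs no eigengap.

**Remark 2.** Suppose $\Omega$ lies in a ball of radius $D$ about the origin. The identity $d\|u\|^2=-2\int u\,x\cdot\nabla u$ gives $\lambda_1\ge md^2/(4D^2)$. With $\lambda=\lambda_1$ we may thus take
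$$\Lambda=1+2D/r_0+2D\big(K/m+\sqrt{\|c\|_\infty/m}\big)/d .$$
Moreover, $K$ can be taken to be $d$ times the Lipschitz constant of $A$ in operator norm. So $\Lambda$ is bounded uniformly in $d$ whenever that Lipschitz constant, $D$, $1/r_0$, $1/m$ and $\|c\|_\infty$ are. For the Laplacian on any bounded convex set, $\Lambda=1$.

The next result keeps the spectral hypothesis of [1] and uses no description of the domain. We state it in units where $m=\lambda=\lambda_1=\|f\|=1$.

**Theorem 2.** *Assume (i) and (ii), with $\partial\Omega$ smooth. Let $A$, $c$ and $f_{\rm nn}$ be networks of total size $N$ with $C^\infty$ activations. Let $f_{\rm span}$ be the projection of $f$ onto $\Phi_k$. For $0<\epsilon<1/2$ put $T=\lceil\sqrt{\lambda_k}\log(8/\epsilon)\rceil$. Choose $\Lambda_T\ge\max(\Lambda,\sqrt{\lambda_k})$ such that, on $\Omega$,*
$$|\nabla^j(Az)|\le\Lambda_T^j|z|,\qquad|\nabla^jc|\le\Lambda_T^{j+2}\qquad(1\le j\le 2T,\ z\in\mathbb R^d).$$
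*Write $\|w\|_*=\max_{j\le2T}\Lambda_T^{-j}\|\nabla^jw\|_\Omega$. Then there is a network $\hat u$, which may also use derivatives of the given activations, of size at most*
$$\min\Big\{(Cd)^T,\ (CT\Lambda_T/\epsilon)^{6T}\log^2(2d+\|f_{\rm span}\|_*)\Big\}\,N$$
*such that*
$$\|u^\star-\hat u\|_\Omega\le\epsilon+\|f-f_{\rm span}\|+(C\sqrt d\,T^2\Lambda_T^2)^T\|f_{\rm nn}-f_{\rm span}\|_* .$$

One cannot drop both the spectral hypothesis and the domain network.

**Proposition 3.** *Let $A=I$, $c=0$ and $f=1$. For every $d$ there is a smooth bounded open set, with $\Lambda=5$ for $\lambda=\lambda_1$, on which error $\|f\|/(200\lambda_1)$ requires size at least $2^{d/2}/(C\sqrt d)$ for networks with identity, square and ReLU activations.*

## 6 Proof of Main Result

This section proves Theorem 1(a). Part (b) is deduced from it in Appendix C. We first define an iteration on functions of a position and a velocity, and show that it converges to a function close to $u^\star$. Each iterate is an expectation over one trajectory, so a further step adds to the size of the network instead of multiplying it.

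By rescaling space, the equation and the solution, we may assume $m=\lambda=\|f\|=1$. Then $K$, $d/r_0$ and $(1+\|c\|_\infty)^{1/2}$ are at most $\Lambda$. Put $b=1+c$ and $G=(L+1)^{-1}$. We let $G$ act on $L^2(\mathbb R^d)$ by restricting, solving and extending by zero. It is self-adjoint, and
$$\|G\|\le\tfrac12,\qquad u^\star=G(f+u^\star),\qquad\|u^\star\|\le1 .$$

**Lemma 4 (Boundary layer).** *Let $u=Gg$ with $\|g\|\le1$. Then $\|\nabla u\|\le1$ and $\|bu\|\le\Lambda$. For $0<t\le1/(C\Lambda)$ and $V=\zeta_t\nabla u$,*
$$\|u\|_{S_t}^2\le C\Lambda t^3,\qquad\|\nabla u\|_{S_t}^2\le C\Lambda t,\qquad\|\nabla V\|^2+\|\nabla(AV)\|^2\le C\Lambda/t .$$

The proof is in Appendix A.

### 6.1 Defining a Convergent Sequence

Fix $\theta>0$ with $\eta\le\theta\le1/C$, and put $h=\theta/(\beta\Lambda)$ and $r=4\beta h$. Replace $\tilde c$ by its positive part and define
$$\chi=\operatorname{clip}(\rho/h-2),\qquad q=\chi\,(1-2h^2\tilde c),\qquad\tilde f=\chi f_{\rm nn}.$$
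By (iv), $\chi=0$ outside $\Omega_h$ and $\chi=1$ on $\Omega_r$. Also $0\le q\le1$ and $\|\tilde f\|\le2$.

Let $R(x)$ be any measurable symmetric matrix field with
$$|R-(I-\tilde A)(I+\tilde A)^{-1}|_{\rm op}\le\theta\ \text{ on }\Omega,\qquad R=0\ \text{ outside }\Omega .\tag{3}$$
Then $|R|_{\rm op}\le1-1/C$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and let $\mathcal H=L^2(dx\otimes\gamma(dv))$. Each $U\in\mathcal H$ decomposes orthogonally as
$$U=U_0(x)+v\cdot U_1(x)+U_2(x,v),\qquad U_0=\Pi U:=\mathbb E_vU,\quad U_1=\mathbb E_v[vU].$$
We identify $L^2(\mathbb R^d)$ with the range of $\Pi$. Define
$$\Theta U(x,v)=U(x+2hv,-v),\qquad QU(x,v)=q(x)\,\mathbb E_{\xi\sim\gamma}\,U\big(x,Rv+\sqrt{I-R^2}\,\xi\big),$$
where $R=R(x)$. The operator $\Theta$ is a unitary involution. Let $\mathcal H_\pm$ be its eigenspaces for $\pm1$.

Fix $x$ and use coordinates in which $R(x)$ is diagonal, with entries $r_i$. By Mehler's formula, the Hermite polynomial of multi-index $\alpha$ is an eigenfunction of $Q$ with eigenvalue $q\prod_i r_i^{\alpha_i}$. Hence $Q$ is a self-adjoint contraction that respects the decomposition above, and $I+Q\succeq1/C$. Put
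$$B=(I-Q)(I+Q)^{-1}\succeq0,\qquad\bar B=B+h^2\Pi .$$
The operator $\bar B$ multiplies $U_0$ by $h^2b_h$ and $U_1$ by $A_h$, where
$$b_h=1+h^{-2}\frac{1-q}{1+q},\qquad A_h=(I-qR)(I+qR)^{-1}.$$
On $\ker\Pi$, the spectrum of $B=\bar B$ lies in $[1/C,C]$. Since $h^2\tilde c\le\theta^2$ on $\Omega$, the definitions give
$$\begin{aligned}&|A_h-A|_{\rm op}\le C\theta,\quad b_h\le(1+C\theta)b&&\text{on }\Omega_r,\\&b_h\ge(1-\theta)b&&\text{on }\Omega,\\&b_h\ge h^{-2}&&\text{outside }\Omega_h,\\&1\le b_h\le2h^{-2}&&\text{everywhere.}\end{aligned}\tag{4}$$

For $g\in L^2(\mathbb R^d)$, the Lax–Milgram theorem gives a unique $Y\in\mathcal H_+$ with $\bar BY-h^2g\in\mathcal H_-$. Define $G_hg=Y_0$. The operator $G_h$ is self-adjoint, and
$$\langle g,G_hg\rangle=\max_{Y\in\mathcal H_+}\big\{2\langle g,Y_0\rangle-h^{-2}\langle Y,\bar BY\rangle\big\}.\tag{5}$$

**Lemma 5 (Comparison of resolvents).** $\|G_h-G\|\le C\theta$.

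This is the central estimate, and it is proved in Appendix B. In particular we may assume $\|G_h\|\le2/3$.

**Lemma 6 (Contraction).** *For all integers $t\ge0$, $\|(Q\Theta)^t\|\le Ce^{-h^2t/C}$.*

*Proof.* Let $Y\in\mathcal H_+$. Taking $g=\frac32Y_0$ in (5) gives $h^{-2}\langle Y,\bar BY\rangle\ge\frac32\|Y_0\|^2$. Thus $\langle Y,BY\rangle\ge\frac12h^2\|Y_0\|^2$. Together with the bound on $\ker\Pi$, this yields $\langle Y,BY\rangle\ge h^2\|Y\|^2/C$.

Let $Z\in\mathcal H_-$. The operator $\Pi\Theta\Pi$ is a Gaussian convolution, so it is positive semidefinite. Therefore
$$\|Z_0\|^2=-\langle Z_0,\Theta Z\rangle\le-\langle Z_0,\Theta(Z-Z_0)\rangle\le\|Z_0\|\,\|Z-Z_0\|.$$
It follows that $\langle Z,BZ\rangle\ge\|Z\|^2/C$.

Now take any $U$ and write $W=QU=Y+Z$ with $Y\in\mathcal H_+$ and $Z\in\mathcal H_-$. We have $I-Q^2=(I+Q)^2B\succeq B/C$ and $QBQ\preceq B$. Hence
$$\begin{aligned}\|U\|^2-\|Q\Theta W\|^2&=\langle U,(I-Q^2)U\rangle+\langle\Theta W,(I-Q^2)\Theta W\rangle\\&\ge\tfrac1C\big(\langle W,BW\rangle+\langle\Theta W,B\Theta W\rangle\big)\\&=\tfrac2C\big(\langle Y,BY\rangle+\langle Z,BZ\rangle\big).\end{aligned}$$
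The last expression is at least $h^2\|W\|^2/C\ge h^2\|Q\Theta W\|^2/C$. So $\|(Q\Theta)^2\|=\|Q\Theta Q\|\le(1+h^2/C)^{-1/2}$. ∎

Define the iterates by $U^{(0)}=0$ and
$$U^{(t+1)}=Q\Theta U^{(t)}+h^2(1+q)\tilde f,\qquad u_t=\tfrac{1+q}2\big(h^2\tilde f+\Pi\Theta U^{(t)}\big).\tag{6}$$

**Lemma 7 (Convergence).** *For $T=\lceil Ch^{-2}\log(1/\theta)\rceil$ we have $\|u_T-u^\star\|\le C\theta$.*

*Proof.* By Lemma 6, $U^{(t)}$ converges to a fixed point $U$ with $\|U\|\le C$, and $\|u_T-u_\infty\|\le\theta$.

Write $U=Y-Z$ with $Y\in\mathcal H_+$ and $Z\in\mathcal H_-$. The fixed-point equation reads $(I-Q)Y=(I+Q)(Z+h^2\tilde f)$, that is, $BY=Z+h^2\tilde f$. Applying $\Pi$ gives
$$h^2\tilde f+Y_0+Z_0=\tfrac2{1+q}Y_0,$$
so $u_\infty=Y_0$. Adding $h^2Y_0$ to both sides of $BY=Z+h^2\tilde f$ shows that $Y_0=G_h(\tilde f+Y_0)$. Consequently
$$(I-G_h)(u_\infty-u^\star)=G(\tilde f-f)+(G_h-G)(\tilde f+u^\star).$$

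The last term has norm at most $C\theta$ by Lemma 5. Next, $\tilde f-f=\chi(f_{\rm nn}-f)-(1-\chi)f$. The first part has norm at most $\theta$. The second is supported in $S_r$, and Lemma 4 gives the operator bound
$$\|G\mathbf 1_{S_r}\|=\|\mathbf 1_{S_r}G\|\le C(\Lambda r^3)^{1/2}\le C\theta .$$
Finally, $\|(I-G_h)^{-1}\|\le3$. ∎

### 6.2 Approximating Iterates by Neural Networks

Let $\xi_0,\xi_1,\dots$ be independent with law $\gamma$. Starting from $x_0=x$ and $v_0=\xi_0$, set
$$x_t=x_{t-1}+2hv_{t-1},\qquad v_t=-R(x_t)v_{t-1}+\sqrt{I-R(x_t)^2}\,\xi_t,\tag{7}$$
and
$$X(x)=\frac{h^2}2(1+q(x))\Big[\tilde f(x)+\sum_{t=1}^Tq(x_1)\cdots q(x_{t-1})\,(1+q(x_t))\,\tilde f(x_t)\Big].\tag{8}$$

**Lemma 8 (Trajectories).** $\mathbb EX=u_T$ *and* $(\mathbb E\|X\|^2)^{1/2}\le C\log(1/\theta)$.

*Proof.* The operator $\Theta Q$ performs one step of (7) and multiplies by $q$ at the new position. So for a function $g$ of position,
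$$\Pi(\Theta Q)^{t-1}\Theta g=\mathbb E[q(x_1)\cdots q(x_{t-1})g(x_t)].$$
Unrolling (6) gives the first claim.

Both updates in (7) preserve $dx\otimes\gamma$. Hence $\int\mathbb E\tilde f(x_t)^2dx=\|\tilde f\|^2$ for every $t$. The triangle inequality bounds $(\mathbb E\|X\|^2)^{1/2}$ by $2h^2(T+1)\|\tilde f\|$. ∎

**Lemma 9 (One trajectory as a network).** *For a suitable $R$ satisfying (3), there is a random network $\hat X$ of size at most $CTN\log(dT/\theta)$ such that*
$$\|\mathbb E\hat X-u_T\|\le C\theta,\qquad(\mathbb E\|\hat X\|^2)^{1/2}\le C\log(1/\theta).$$

*Proof.* Put $\tau=\theta^4/(dT)$. On $\Omega$, the spectrum of $\tilde A$ lies in $[1/2,M+1]$. The functions $(1-a)/(1+a)$ and $2\sqrt a/(1+a)$ are analytic near this interval. Their squares sum to one, and the second is at least $1/C$.

Approximate both within $\tau/C$ by polynomials of degree $C\log(1/\tau)$, and multiply the second polynomial by $e^{-\tau/4}$. The resulting polynomials $p_1,p_2$ satisfy
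$$e^{-\tau}(1-p_1^2)\le p_2^2\le1-p_1^2\tag{9}$$
on the interval. Take $R=p_1(\tilde A)$ on $\Omega$.

Define $\hat X$ by (7) and (8), with the velocity update replaced by
$$v_t=-p_1(\tilde A(x_t))v_{t-1}+p_2(\tilde A(x_t))\xi_t .$$
For fixed $\xi_t$ this is a network in $x$. A step evaluates the data networks once and performs $C\log(1/\tau)$ matrix-vector products, by Horner's rule. This gives the size bound.

If some $x_t$ leaves $\Omega$, then $q(x_t)=\tilde f(x_t)=0$ and the remaining terms of (8) vanish. For the analysis we may therefore let both walks use $v_t=\xi_t$ outside $\Omega$.

Given the past, the two velocity updates are Gaussian with the same mean. By (9), the density of the modified update is at most $e^{d\tau/2}$ times the original density. For each starting point $x$, the modified trajectory thus has a density $D_x\le e^{\theta^4}$ with respect to the original one. In particular $\mathbb E(D_x-1)^2\le e^{\theta^4}-1$. Therefore
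$$\mathbb E\hat X(x)^2\le e^{\theta^4}\,\mathbb EX(x)^2,\qquad|\mathbb E\hat X(x)-\mathbb EX(x)|^2\le(e^{\theta^4}-1)\,\mathbb EX(x)^2 .$$
Integrate over $x$ and apply Lemma 8. ∎

*Proof of Theorem 1(a).* Take $\theta=\epsilon/C$. Let $\hat u$ be the mean of $n=\lceil C\epsilon^{-2}\log^2(1/\epsilon)\rceil$ independent copies of $\hat X$. By (2) and Lemmas 7 and 9,
$$\mathbb E\|\hat u-u^\star\|^2\le\epsilon^2 .\tag{10}$$
Some realization therefore has error at most $\epsilon$. Its size is at most $CnTN\log(dT/\theta)$, and $T\le C(\beta\Lambda)^2\epsilon^{-2}\log(1/\epsilon)$. ∎

## 7 Applications to Learning Operators

As observed in [1], a construction that calls the data networks as subnetworks also represents a solution operator. Here the domain can vary as well.

Consider a measurable family of problems that satisfy the hypotheses of Theorem 1(a) with common constants. Suppose their four data networks have fixed architectures, with weights $\omega$. Treating $\omega$ as an input changes the size by a constant factor.

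The law of the vectors $\xi_t$ does not depend on the problem. So for any probability distribution on the family, (10) and Fubini's theorem give a single network $\hat u(x,\omega)$, of the size stated in Theorem 1(a), with
$$\mathbb E_\omega\Big[\lambda^2\|u^\star_\omega-\hat u(\cdot,\omega)\|_{\Omega_\omega}^2\big/\|f_\omega\|^2\Big]\le\epsilon^2 .$$

## 8 Conclusion and Future Work

When the domain is given by a network, the spectral hypothesis of [1] can be removed, and the overhead $d^{O(\log(1/\epsilon))}$ becomes $\tilde O((\beta\Lambda)^2\epsilon^{-4})$. We do not claim that the exponent $4$ is optimal. Theorem 2 needs exact coefficient networks, and its second bound is only quasi-polynomial in $1/\epsilon$. Whether the spectral hypothesis alone permits a fully polynomial bound remains open.

## References

1. T. Marwah, Z. C. Lipton, A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. arXiv:2103.02138.
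2. Z. Chen, J. Lu, Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. arXiv:2106.07539.
3. T. Marwah, Z. C. Lipton, J. Lu, A. Risteski. Neural network approximations of PDEs beyond linearity: a representational perspective. arXiv:2210.12101.
4. Z. Chen, L. Huang. Barron space representations for elliptic PDEs with homogeneous boundary conditions. arXiv:2508.07559.
5. Z. Chen, L. Huang, M. Yang, S. Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.
6. P. Grohs, F. Hornung, A. Jentzen, P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. arXiv:1809.02362.
7. P. Grohs, L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. arXiv:2007.05384.
8. L. Beznea, I. Cîmpean, O. Lupaşcu-Stamate, I. Popescu, A. Zarnescu. From Monte Carlo to neural networks approximations of boundary value problems. arXiv:2209.01432.
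9. K. Kleinberg, T. Kruse. Walk-on-Spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing. arXiv:2608.09494.
10. A. M. Horowitz. A generalized guided Monte Carlo algorithm. Phys. Lett. B 268 (1991).
11. A. Lejay, S. Maire. Simulating diffusions with piecewise constant coefficients using a kinetic approximation. Comput. Methods Appl. Mech. Engrg. 199 (2010).
12. S. Hottovy, A. McDaniel, G. Volpe, J. Wehr. The Smoluchowski–Kramers limit of stochastic differential equations with arbitrary state-dependent friction. Comm. Math. Phys. 336 (2015).
13. D. J. Eyre, G. W. Milton. A fast numerical scheme for computing the response of composites using grid refinement. Eur. Phys. J. Appl. Phys. 6 (1999).
14. W. Prager, J. L. Synge. Approximations in elasticity based on the concept of function space. Quart. Appl. Math. 5 (1947).
15. E. B. Davies. Sharp boundary estimates for elliptic operators. Math. Proc. Cambridge Philos. Soc. 129 (2000).
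16. Z. Hu, Z. Shi, G. E. Karniadakis, K. Kawaguchi. Hutchinson trace estimation for high-dimensional and high-order physics-informed neural networks. Comput. Methods Appl. Mech. Engrg. 424 (2024).
17. D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
18. M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
20. P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18 (1995).

## Appendix A. Elliptic Estimates: Proof of Lemma 4

The energy identity gives $\int A\nabla u\cdot\nabla u+bu^2=\langle g,u\rangle\le1$. Since $b\le\Lambda^2$, the first two claims follow.

**A barrier.** Let $E$ be the set of points at distance at least $r_0$ from $\Omega$. By the exterior ball condition, $\delta(x)=\inf_{z\in E}|x-z|-r_0$ on $\Omega$. Each function in the infimum has Hessian at most $I/r_0$ there, so $\delta-|x|^2/(2r_0)$ is locally concave. Mollifying and passing to the limit gives
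$$\operatorname{div}(A\nabla\delta)\le Md/r_0+K\le(M+1)\Lambda$$
weakly in $\Omega$. For convex sets, let $r_0\to\infty$.

Put $t_1=1/(2(M+1)\Lambda)$ and $\varphi_t(y)=\int_0^y(t-s)_+\,ds$. Since $|\nabla\delta|=1$ almost everywhere in $\Omega$, the chain rule gives, for $t\le t_1$,
$$(L+1)\varphi_t(\delta)\ge\tfrac12\mathbf 1_{S_t}+\tfrac{t^2}2\mathbf 1_{\Omega_t}.$$
The weak maximum principle yields the pointwise bounds
$$G(\mathbf 1_{S_t})\le2\varphi_t(\delta)\le t^2,\qquad G(\mathbf 1_\Omega)\le2t_1^{-2}\varphi_{t_1}(\delta)\le2\delta/t_1 .$$

**The layer.** Since $G$ preserves positivity, $(Gg)^2\le G(\mathbf 1_\Omega)\,G(g^2)$ for bounded $g$. By symmetry of $G$,
$$\|u\|_{S_t}^2\le\frac{2t}{t_1}\int g^2\,G(\mathbf 1_{S_t})\le C\Lambda t^3 .$$
This extends to all $g$ by density. Testing the equation with $(1-\zeta_{2t})^2u$ gives
$$\|\nabla u\|_{S_t}^2\le Ct^{-2}\|u\|_{S_{2t}}^2+C\|u\|_{S_{2t}}\le C\Lambda t .$$

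**Second derivatives.** Weak solutions with Lipschitz $A$ and an $L^2$ right-hand side lie in $H^2_{\rm loc}$ [17, Theorem 8.8]. For $W=\zeta_t^2\nabla u$, integration by parts gives
$$\sum_i\int\partial_i(A\nabla u)\cdot\nabla W_i=\int\operatorname{div}(A\nabla u)\operatorname{div}W .$$
Put $\alpha=\|\zeta_t\nabla^2u\|$ and $\alpha'=\||\nabla\zeta_t|\,\nabla u\|\le C\sqrt{\Lambda/t}$. Then $\|\nabla W\|\le\alpha+2\alpha'$. Also $\|\operatorname{div}(A\nabla u)\|_\Omega\le2\Lambda$. Using (1) on the right and Assumptions (i) and (ii) on the left,
$$\alpha^2\le2M\alpha\alpha'+3\Lambda(\alpha+2\alpha').$$
Hence $\alpha\le C(\alpha'+\Lambda)\le C\sqrt{\Lambda/t}$. Finally, $\|\nabla V\|\le\alpha+\alpha'$ and $\|\nabla(AV)\|\le M\|\nabla V\|+K$. ∎

## Appendix B. Perturbation Analysis: Proof of Lemma 5

Let $\|g\|=1$ and $u=Gg$, and put
$$\mathcal E=\langle g,u\rangle=\int A\nabla u\cdot\nabla u+bu^2\le1 .$$
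Both operators are self-adjoint, so it suffices to prove $|\langle g,G_hg\rangle-\mathcal E|\le C\theta$.

Write $k$ for the Fourier variable and $s=h^2|k|^2$. Let $\mathsf Pw(x)=\mathbb E_vw(x+hv)$, which has multiplier $e^{-s/2}$. Define the seminorm
$$[W]^2=\int\min(1,s)\,|\hat W|^2\,dk,\qquad\text{so that}\quad[W]\le\min(\|W\|,\,h\|\nabla W\|).$$
Set $w=\zeta_{2r}u$, $V=\zeta_h\nabla u$ and $F=AV$. Since $\Lambda r=4\theta$ and $\Lambda h\le\theta$, Lemma 4 bounds each of
$$\|\nabla u\|_{S_{2r}},\quad\|\nabla w\|_{S_{2r}},\quad\|\nabla w-V\|,\quad h\|\nabla V\|,\quad h\|\nabla F\|\tag{11}$$
by $C\sqrt\theta$. Therefore
$$[V]+[F]+[\nabla w]+[A\nabla w]\le C\sqrt\theta .\tag{12}$$

**Lower bound.** Take $Y(x,v)=w(x+hv)\in\mathcal H_+$ in (5), and put $e=\mathsf Pw-w$. Gaussian integration by parts gives $Y_0=w+e$ and $Y_1=h\nabla(w+e)$. By Plancherel's theorem,
$$\|Y_2\|^2=\int(1-e^{-s}-se^{-s})|\hat w|^2\le h^2[\nabla w]^2,\qquad\|e\|\le h[\nabla w],\qquad\|\nabla e\|\le[\nabla w].$$

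The function $w$ vanishes outside $\Omega_r$. So (4) and $\|bu\|\le\Lambda$ give
$$\int b_h(w+e)^2\le(1+C\theta)\int bu^2+C\Lambda\|e\|+2h^{-2}\|e\|^2\le\int bu^2+C\theta .$$
Since $1-e^{-s/2}\le\min(1,s)$, we have $|\langle A\nabla w,\nabla e\rangle|\le[A\nabla w][\nabla w]\le C\theta$. With (4) and (11), this gives
$$\int A_h\nabla(w+e)\cdot\nabla(w+e)\le\int A\nabla w\cdot\nabla w+C\theta\le\int A\nabla u\cdot\nabla u+C\theta .$$
Adding the three components, $h^{-2}\langle Y,\bar BY\rangle\le\mathcal E+C\theta$. Also
$$\langle g,Y_0\rangle\ge\mathcal E-\|e\|-\|u\|_{S_{2r}}\ge\mathcal E-C\theta .$$
So $\langle g,G_hg\rangle\ge\mathcal E-C\theta$.

**Upper bound.** Any $Z\in\mathcal H_-$ is orthogonal to $\mathcal H_+$. Completing the square in (5) therefore gives
$$\langle g,G_hg\rangle\le h^{-2}\big\langle Z+h^2g,\ \bar B^{-1}(Z+h^2g)\big\rangle.\tag{13}$$
We choose
$$Z=hv\cdot F(x+hv)+\psi(x)-\psi(x+2hv),\qquad\hat\psi=h^2\,\frac{1-e^{-s/2}}{1-e^{-2s}}\,\widehat{\operatorname{div}F}.$$
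Then $\Theta Z=-Z$, and $\|\psi\|\le h^2\|\nabla F\|$ by (1). Gaussian integration by parts gives
$$Z_0=h^2\mathsf P\operatorname{div}F+(I-\mathsf P^4)\psi=h^2\operatorname{div}F,$$
$$Z_1=h(F+E),\qquad E=(\mathsf P-I)F+h^2\nabla\mathsf P\operatorname{div}F-2\nabla\mathsf P^4\psi .$$
We estimate the three components of (13) in turn.

*Component 0* equals $\int(g+\operatorname{div}F)^2/b_h$. On $\Omega_h$ we have $g+\operatorname{div}F=bu$, and elsewhere $b_h\ge h^{-2}$. By (1), (4) and (11), this component is at most
$$(1-\theta)^{-1}\int bu^2+h^2(1+\|\nabla F\|)^2\le\int bu^2+C\theta .$$

*Component 1* equals $\int A_h^{-1}(F+E)\cdot(F+E)$. We have
$$|\hat E|\le\big(1-e^{-s/2}+se^{-s/2}+2se^{-2s}\big)|\hat F|\le4\min(1,s)|\hat F|.$$
By (12), $\|E\|\le C\sqrt\theta$ and $|\langle V,E\rangle|\le4[V][F]\le C\theta$. Using (4) on $\Omega_r$ and (11) on $S_r$,
$$\|A_h^{-1}F-V\|\le C\sqrt\theta,\qquad\int A_h^{-1}F\cdot F\le\int A\nabla u\cdot\nabla u+C\theta .$$
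So this component is at most $\int A\nabla u\cdot\nabla u+C\theta$.

*Component 2* is at most $Ch^{-2}\|Z_2\|^2\le Ch^{-2}\|Z-hv\cdot F(x)\|^2$. By Plancherel's theorem and the Gaussian fourth moment,
$$\|v\cdot(F(x+hv)-F(x))\|^2\le h^2\int\mathbb E_v\big[|v\cdot\hat F|^2(k\cdot v)^2\big]dk\le3h^2\|\nabla F\|^2 .$$
Together with the bound on $\psi$, this component is at most $Ch^2\|\nabla F\|^2\le C\theta$.

Summing, $\langle g,G_hg\rangle\le\mathcal E+C\theta$. ∎

## Appendix C. Energy Norm: Proof of Theorem 1(b)

We keep the normalization of Section 6. Put $t=\epsilon^2/(C\Lambda d^3\beta^3)$ and $\ell=t/\sqrt d$. Let $u'$ be the network from part (a) at accuracy $t^{3/2}$, and set $a=\operatorname{clip}(\rho/t-2)\,u'$. Then $a$ vanishes outside $\Omega_t$. Lemma 4, applied to $u^\star=G(f+u^\star)$, gives
$$\|a-u^\star\|\le t^{3/2}+\|u^\star\|_{S_{4\beta t}}\le C(\Lambda\beta^3t^3)^{1/2}.$$

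**Smoothing.** Let $\phi(y)=\nu\operatorname{clip}(8d(\frac12-|y|_\infty)-1)$, with $\nu$ chosen so that $\int\phi=1$. The clip equals one on a set of volume $(1-\frac1{2d})^d\ge\frac12$. So $\nu\le2$ and $|\nabla\phi|\le16d$. With $\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$ and $V=\zeta_t\nabla u^\star$,
$$\|\nabla(\phi_\ell*a-u^\star)\|\le\frac{16d}\ell\|a-u^\star\|+2\|\nabla u^\star-V\|+t\|\nabla V\|\le C(\Lambda d^3\beta^3t)^{1/2}\le\frac\epsilon2 .$$

**Sampling.** For $\omega$ uniform in $[0,\ell)^d$, define
$$W_\omega(x)=\sum_{z\in\omega+\ell\mathbb Z^d}\phi\big((x-z)/\ell\big)\,a(z).$$
This is a Lipschitz function with compact support in $\Omega$, and $\mathbb EW_\omega=\phi_\ell*a$. The summands have disjoint supports, so
$$\mathbb E\|\nabla W_\omega\|^2=\ell^{-2}\|\nabla\phi\|^2\|a\|^2\le Cd^2/\ell^2 .$$
By (2), some mean of $\lceil Cd^2/(\ell\epsilon)^2\rceil$ such functions is within $\epsilon$ of $u^\star$ in $H^1_0$.

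**Size.** The triangle wave $\Delta(y)=\operatorname{dist}(y,\mathbb Z)$ is computed on an interval of length $2^J$ by $O(J)$ ReLU units, by repeated folding [18]. Put $y=(x-\omega)/\ell$ and $\alpha=1/(8d)$. The value of the active bump is
$$\nu\operatorname{clip}\big(8d(\tfrac12-\max_i\Delta(y_i))-1\big).$$
Where it is nonzero, every $\Delta(y_i)$ is below $\frac12-\alpha$. The centre of the bump is then given exactly by
$$z_i=x_i-\ell\,\frac{\Delta(y_i+\alpha)^2-\Delta(y_i-\alpha)^2}{4\alpha}.$$
So on $\Omega$ the function $W_\omega$ needs one copy of $a$ and $O(d\log(2+\operatorname{diam}(\Omega)/\ell))$ further parameters. All other quantities are bounded by fixed powers of $d\beta\Lambda/\epsilon$. ∎

## Appendix D. No Domain Network: Proof of Theorem 2

Here norms of random functions include the expectation, in the mean-square sense.

**The iteration.** Let $\mu_1,\dots,\mu_T$ be the Chebyshev nodes of $[1,\lambda_k]$. On this interval, the classical Chebyshev bound gives
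$$\Big|\prod_j(1-y/\mu_j)\Big|\le2e^{-2T/\sqrt{\lambda_k}}\le\epsilon/4 .$$
For $\xi$ uniform in $\{\pm1\}^d$, put
$$L_\xi w=-\xi\cdot\nabla(\xi\cdot A\nabla w)+cw,\qquad\text{so that}\quad\mathbb EL_\xi=L .$$
With independent $\xi_j$, define $X[g]=w_T$, where $w_0=0$ and
$$w_j=w_{j-1}-\mu_j^{-1}(L_{\xi_j}w_{j-1}-g).$$
The mean $\mathbb EX[g]$ obeys the same recursion with $L$. Thus $\bar u=\mathbb EX[f_{\rm span}]\in\Phi_k$ satisfies
$$\|\bar u-u^\star\|\le\epsilon/4+\|f-f_{\rm span}\|,\qquad\|(L+1)\bar u\|\le4 .$$

Backpropagation computes the full gradient of a scalar network with a constant-factor increase in size. So $X[f_{\rm nn}]$ has size at most $C^TN$. The mean $\mathbb EX[f_{\rm nn}]$ has size at most $(Cd)^TN$, because a divergence needs $d$ such passes.

**Moment bounds.** For $0<s\le1/(T\Lambda_T)$, let $\mathcal N_{j,t}(w)=\max_{i\le j}s^i\|\nabla^iw\|_{\Omega_t}$. The Leibniz rule and $(1+s\Lambda_T)^{2T}\le e^2$ give, for $i<2T$,
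$$s^{i+1}\|\nabla^i(A\nabla w)-A\nabla\nabla^iw\|_{\Omega_t}+s^{i+2}\|\nabla^i(cw)\|_{\Omega_t}\le C\mathcal N_{i,t}(w).\tag{14}$$
Let $\zeta=\operatorname{clip}((\delta-t)/s)$. Differentiate $-\operatorname{div}(A\nabla w)=Lw-cw$ a total of $j<2T$ times and test with $\zeta^2\nabla^jw$. By (14),
$$\mathcal N_{j+1,t+s}(w)\le C\big(\mathcal N_{j,t}(w)+\mathcal N_{j,t}(s^2Lw)\big).$$
The operator $s^2L$ maps the unit ball of $\Phi_k$ into itself. By induction over that ball, $\mathcal N_{2T,2Ts}(f_{\rm span})\le C^T$.

Every matrix $H$ satisfies $\mathbb E(\xi\cdot H\xi)^2\le(\operatorname{tr}H)^2+2|H|^2$. Applying (1) to $\zeta F$ also gives
$$\|\operatorname{div}F\|_{\Omega_{t+s}}\le\|\nabla F\|_{\Omega_t}+s^{-1}\|F\|_{\Omega_t}.$$
Apply these two facts to each partial derivative $F$ of $A\nabla w$, and use (14). For $j\le2T-2$ and $w$ independent of $\xi$, we obtain
$$\mathcal N_{j,t+s}(L_\xi w)\le Cs^{-2}\mathcal N_{j+2,t}(w).$$
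If we use $|\operatorname{tr}H|\le\sqrt d\,|H|$ instead, the same bound holds without shrinking the set, with an extra factor $\sqrt d$. Iterate both versions, taking $s=1/(T\Lambda_T)$ in the second. This gives
$$\|X[f_{\rm span}]\|_{\Omega_{3Ts}}\le(C/s)^{2T},\qquad\|X[g]\|_\Omega\le(C\sqrt d\,T^2\Lambda_T^2)^T\|g\|_* .\tag{15}$$
By the second bound, $\mathbb EX[f_{\rm nn}]$ has the claimed error. This proves the theorem with size $(Cd)^TN$.

**Suppressing the boundary layer.** Take $s=\epsilon/(CT\Lambda_T)$, so that $\|\bar u\|_{S_{3Ts}}\le\epsilon/8$ by Lemma 4. Put
$$J=\lceil CT\log(T\Lambda_T/\epsilon)\log(2d+\|f_{\rm span}\|_*)\rceil,\qquad n=\lceil J(C/s)^{4T}\epsilon^{-2}\rceil\ge81^T .$$
Let $\bar X_1,\dots,\bar X_J$ be independent means of $n$ copies of $X[f_{\rm span}]$. Let $u'(x)$ be the point of the interval $[\min_i\bar X_i(x),\max_i\bar X_i(x)]$ that is closest to zero.

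We always have $|u'-\bar u|\le\max_i|\bar X_i-\bar u|$. So (2) and (15) give $\|u'-\bar u\|_{\Omega_{3Ts}}\le\epsilon/4$.

For the layer, fix $x\in\Omega$. Bonami's lemma [19, Chapter 9] states that a polynomial $Z$ of degree $D$ in independent uniform signs satisfies $\mathbb EZ^4\le9^D(\mathbb EZ^2)^2$. Each sample has degree at most $2T$. Hence $Z=\bar X_i(x)-\bar u(x)$ satisfies
$$\mathbb EZ^4\le(3+81^T/n)(\mathbb EZ^2)^2\le4(\mathbb EZ^2)^2 .$$
Since $\mathbb EZ=0$, Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-\ge\frac14(\mathbb EZ^2)^{1/2}$. By Cauchy–Schwarz, the events $Z\ge0$ and $Z\le0$ each have probability at least $1/16$.

Let $\mathcal B$ be the event that $\bar X_2(x),\dots,\bar X_J(x)$ lie strictly on one side of $\bar u(x)$. It is independent of $\bar X_1$ and has probability at most $2(15/16)^{J-1}$. Outside $\mathcal B$ the interval contains $\bar u(x)$, so $|u'(x)|\le|\bar u(x)|$. In all cases $|u'|\le|\bar X_1|$. Hence
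$$|u'-\bar u|\le2|\bar u|+|\bar X_1-\bar u|\,\mathbf 1_{\mathcal B}.$$
By (15) and the choice of $J$, we get $\|u'-\bar u\|_{S_{3Ts}}\le\epsilon/2$.

Finally, define $\hat u$ as $u'$ was defined, with $f_{\rm nn}$ in place of $f_{\rm span}$ and the same signs. The selection rule is 1-Lipschitz in the maximum norm, so
$$\|\hat u-u'\|_\Omega\le(1+\sqrt{J/n})\,\|X[f_{\rm nn}-f_{\rm span}]\|_\Omega .$$
By (15), some realization of $\hat u$ has the claimed error. Its size is at most $JnC^TN$, which is within the second bound. ∎

## Appendix E. Lower Bound: Proof of Proposition 3

For a labeling $\sigma:\{0,10\}^d\to\{0,1\}$, let $\Omega_\sigma$ be the union of the balls with centres $z\in\{0,10\}^d$ and radii $1+\sigma(z)/d$. We may take $r_0=1$. Remark 2, applied to each ball, gives $\lambda_1\ge d^2/16$, so $\Lambda=5$ is admissible.

For $|y|<1$,
$$u^\star(z+y)=\frac{(1+\sigma(z)/d)^2-|y|^2}{2d}.$$
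The two possible values differ by at least $d^{-2}$.

Suppose that for every $\sigma$ some network of size at most $W$ has error at most $\|f\|/(200\lambda_1)$. Each ball has at most $e$ times the volume of the unit ball. So the squared error, averaged over $z$ and $|y|<1$, is at most $e\,(0.08)^2d^{-4}$.

Fix a $y$ for which the average over $z$ obeys this bound. By Markov's inequality, thresholding the network at the midpoint of the two values recovers $\sigma(z)$ for at least nine tenths of the centres.

The sign patterns of networks of size $CW$ on these $2^d$ points therefore cover all labelings within relative Hamming distance $1/10$. The binary entropy of $1/10$ is below $1/2$, so at least $2^{2^d/2}$ patterns are needed.

There are at most $W^{CW}$ architectures of this size. A class defined by $k$ real parameters and $t$ arithmetic operations and comparisons has VC dimension $O(kt)$ [20]. Each architecture thus has VC dimension at most $CW^2$. By Sauer's lemma, there are at most $2^{CdW^2}$ patterns in total. Hence $CdW^2\ge2^d$. ∎
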